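# Uniform registration on non-compact Lie groups: a classification and two sharp noise thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several translates of an unknown template are observed in white noise on a connected Lie group G. The translates are assumed to differ by square integrable functions. We determine the non-compact groups on which the shifts can be estimated with an accuracy that is uniform over the group. If G is amenable, this is possible for some templates, but no single estimator serves them all. If G is PSL₂(ℝ) up to a compact normal subgroup, one estimator is uniformly consistent and efficient at every identifiable template with finite Fisher information that is not a constant plus a square integrable function. On all other non-compact groups it is impossible at every noise level, even for a known template. In the second case we also compute the exact noise level below which the error can be kept bounded in probability. Equivariant estimators cease to exist beyond half of that level.

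## 1 Introduction

The registration of noisy images is a semiparametric problem: the transformations lie in a finite dimensional group, and the template is an infinite dimensional nuisance parameter. Shifts of periodic curves were treated in [12] and [18]. Bigot, Loubes and Vimond [5], [6] extended the theory to compact Lie groups. Their estimator does not use the template and is asymptotically normal at the parametric rate. Their criterion is also equivariant, so its accuracy does not depend on the size of the shifts.

Most groups used in imaging are not compact, and [5] closes by asking whether the theory extends to them and what the obstacles are. The essential difference is global. Infinitely many distant shifts compete with the true one, and the noise may favour one of them.

The closest earlier results come from ergodic theory. For a known template, the existence of an equivariant estimator amounts to the dissipativity of a nonsingular Gaussian action. Building on [17], Arano, Isono and Marrakchi [3] located the dissipativity threshold within a factor of two, and computed it for groups acting on trees. For real hyperbolic spaces, the factor of two remains in [13, Theorem D]. These works do not consider unknown templates or non-equivariant estimators. The second restriction matters, because the Hunt–Stein theorem can fail on non-amenable groups (see [7], and [1] for an example on a tree).

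This paper answers the question of [5] for all connected Lie groups, in the following form. We keep the white noise model on the group, allow every template whose translates differ by square integrable functions, and ask for guarantees that are uniform in the shifts. The theory then extends in full to exactly one non-compact group, PSL₂(ℝ), up to compact normal subgroups. For that group we find two sharp noise thresholds, one for arbitrary estimators and one for equivariant estimators. Between them the likelihood is unbounded and no equivariant estimator exists, yet a penalized estimator has a uniformly bounded risk.

Section 2 presents the model, and Section 3 states the main results. The estimators are constructed in Section 4. Section 5 treats images on other domains and gives the exact thresholds for real hyperbolic spaces. Section 6 lists open questions. The proofs are in the Appendix.

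## 2 A shift model on non-compact Lie groups and a matching criterion

### 2.1 Templates and their growth exponent

Let G be a connected Lie group with identity e, and let X₁,…,X_p be a basis of its Lie algebra 𝔤. Let dg be a left Haar measure and |A| the measure of a set A. Functions are real, and ‖·‖ and ⟨·,·⟩ refer to L² = L²(G). We write (hf)(g) = f(h⁻¹g). For X ∈ 𝔤, Xf is the derivative of exp(sX)f at s = 0, in the sense of distributions.

A *template* is a locally square integrable function f such that

$$b_f(h)=hf-f$$

defines a continuous map from G to L². By the Cameron–Martin theorem, the condition hf − f ∈ L² says that two shifts can never be told apart without error in white noise. Every locally square integrable f with X₁f,…,X_pf ∈ L² is a template, because ‖exp(X)f − f‖ ≤ ‖Xf‖.

A template is *regular* if all the X_af belong to L² and hf = f only for h = e. Its information matrix Γ(f) = (⟨X_af, X_bf⟩) is then positive definite.

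Put ψ_f(h) = ‖hf − f‖², and note that √ψ_f is subadditive. Following [3], the *Poincaré exponent* of f is

$$\delta(f)=\inf\Big\{s>0:\int_G e^{-s\psi_f(g)}\,dg<\infty\Big\}\in[0,\infty].$$

Adding v ∈ L² to f changes √ψ_f by at most 2‖v‖, so it does not change δ(f). In particular, on a non-compact group δ(f) = ∞ for every f ∈ L². By contrast, the unit step on ℝ has ψ_f(h) = |h| and δ(f) = 0.

### 2.2 The shift model

As in [5], we observe J ≥ 2 images

$$Y_j=h_jf+\varepsilon W_j,\qquad j=1,\dots,J,\qquad h_1=e. \tag{1}$$

The W_j are independent white noises on G, viewed as random distributions. The level ε is known, and t = 1/ε throughout. The shifts h = (h₂,…,h_J) range over all of G^{J−1}.

Estimators may be randomized. The error of ĥ_j is h_j⁻¹ĥ_j, which determines the misalignment ‖ĥ_jf − h_jf‖. For given f and ε, we say that an estimator

- is *equivariant* if the law of its errors does not depend on h;
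- *localizes* if the laws of its errors, for h ∈ G^{J−1}, form a tight family;
- is *lost* if inf_h P_{f,h}(h₂⁻¹ĥ₂ ∈ A) = 0 for every compact A ⊂ G.

An estimator that commutes with shifts of the images is equivariant, and an equivariant estimator localizes.

A family of estimators indexed by ε is *uniformly consistent* at f if its errors tend to e in probability as ε → 0, uniformly in h. Estimators may depend on f unless they are called *blind*. Uniformity always refers to the shifts, with the template fixed.

### 2.3 A matching criterion based on a reference template

Let u be a template, and suppose that f = u + v with v ∈ L² unknown. Fix an orthonormal basis (φ_n) of L² made of smooth compactly supported functions. For one image Y = hf + εW, define

$$\ell(g)=t^2\langle gu-u,\,Y-u\rangle-\tfrac12t^2\psi_u(g),$$

where the bracket means Σ_n ⟨gu − u, φ_n⟩ (Y − u)(φ_n). This series converges almost surely for each g, and it is jointly measurable in (u, g, Y). When v = 0, ℓ is the log-likelihood. In general,

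$$\ell(g)-\ell(h)=t\langle gu-hu,W\rangle+t^2\langle gu-hu,hv\rangle-\tfrac12t^2\|gu-hu\|^2. \tag{2}$$

## 3 Uniform consistency and asymptotic normality

**Theorem 1.** *Let G be a connected Lie group and u a template.*

*(i) If 2ε²δ(u) > 1, every estimator is lost at every f ∈ u + L².*

*(ii) If 8ε²δ(u) < 1, an estimator depending only on u is equivariant at every f ∈ u + L².*

*(iii) If δ(u) < ∞, there is a family of estimators, depending only on u and equivariant for small ε, such that for every regular f ∈ u + L²,*

$$\varepsilon^{-1}\big(\log(h_j^{-1}\hat h_j)\big)_{j=2}^J\ \longrightarrow\ N\big(0,\ (\mathrm{Id}+\mathbf 1\mathbf 1^T)\otimes\Gamma(f)^{-1}\big)\quad\text{as }\varepsilon\to0. \tag{3}$$

Hence a regular template admits uniformly consistent estimators if and only if δ(f) < ∞. The constants in (i) and (ii) are those of [3, Theorem B]. Part (ii) is in substance contained there, while part (i) also covers estimators with no invariance.

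The covariance in (3) is the semiparametric Cramér–Rao bound (see [2] for translations). Indeed, the perturbation (h_j exp(εθ_j), f + εw), with θ₁ = 0, carries the information Σ_j ‖θ_jf + w‖². Its minimum over w ∈ L² is the quadratic form with matrix (Id − **11**ᵀ/J) ⊗ Γ(f), whose inverse appears in (3).

Two questions remain: which groups carry templates of finite exponent, and when can the reference u be dispensed with? We say that G is *of type PSL₂* if G/H ≅ PSL₂(ℝ) for some compact normal subgroup H.

**Theorem 2.** *Let G be a connected non-compact Lie group, and consider model (1).*

*(a) If G is amenable, it has regular templates with δ(f) = 0. However, given any sequence of noise levels and any blind estimators at these levels, there is such a template at which all these estimators are lost.*

*(b) If G is of type PSL₂, then δ(f) < ∞ if and only if f ∉ ℝ + L², and regular templates of this kind exist. One blind family of estimators is, at each of these regular templates, equivariant for small ε and satisfies (3).*

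*(c) In all other cases δ(f) = ∞ for every template. Every estimator is then lost at every noise level, even if it uses f.*

Case (a) contains translations, Euclidean motions and similarities. Case (c) contains the connected affine groups in dimension at least two, the group SL₃(ℝ) of homographies, the Möbius group PSL₂(ℂ), and the universal cover of PSL₂(ℝ). Given Theorem 1(i), case (c) rests on known facts about group cohomology ([8], [9]; see also [14]).

For compact groups, Theorem 1(iii) applies with u = 0. We therefore obtain the following answer to the question of [5].

**Corollary 1.** *Let 𝓡 be the set of regular templates on a connected Lie group G that admit uniformly consistent estimators when they are known. The following are equivalent:*

- *𝓡 is non-empty, and one blind family is uniformly consistent at every f ∈ 𝓡;*
- *G is compact or of type PSL₂.*

### 3.1 Groups of type PSL₂: the exact noise thresholds

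Such a group acts on the Poincaré disc, with centre o, curvature −1 and distance d. Normalize dg so that g ↦ go maps it to the hyperbolic area.

**Proposition 1.** *On a group of type PSL₂, every template can be written uniquely as f = u + v, where v ∈ L², u(g) = U(g⁻¹o), and*

$$U(re^{i\vartheta})=\sum_{n\in\mathbb Z}c_nr^{|n|}e^{in\vartheta}$$

*is harmonic with finite Dirichlet integral 𝓔(f) = 2π Σ |n||c_n|². Moreover,*

$$\psi_u(g)=4\,\mathcal E(f)\log\cosh\big(d(o,go)/2\big),\qquad \delta(f)=\frac1{2\,\mathcal E(f)}. \tag{4}$$

*There is a measurable function of Y₁, independent of f, that equals u almost surely.*

**Theorem 3.** *Let G be of type PSL₂, let f be a template with 𝓔(f) > 0, and put ε\* = √𝓔(f).*

*(i) If ε < ε\*, the blind estimator of Section 4.2 localizes. More precisely, for some C, κ > 0 depending on f and ε,*

$$\sup_h P_{f,h}\big(d(h_jo,\hat h_jo)\ge r\big)\le Ce^{-\kappa r}\qquad\text{for all }r>0.$$

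*If ε ≥ ε\*, no estimator localizes, even if it uses f.*

*(ii) If ε < ε\*/2, a blind estimator is equivariant. If ε > ε\*/2, no estimator is equivariant, even if it uses f, and the likelihood of h₂ is almost surely unbounded.*

Knowing the template therefore moves neither threshold. For ε\*/2 < ε < ε\*, the minimax risk for the loss d² is finite although there is no equivariant estimator at all. The constant in (i) is the analogue of the threshold for detecting a path in a tree [4].

## 4 Construction of the estimators

For groups of type PSL₂, the estimators below are made blind by first recovering u from Y₁ as in Proposition 1. They are defined arbitrarily where their defining conditions fail.

### 4.1 An equivariant estimator in three steps

The estimator of Theorem 1(ii) draws ĥ_j from the probability distribution

$$e^{\ell(g)/2}\,dg\Big/\int_G e^{\ell(g')/2}\,dg', \tag{5}$$

with ℓ computed from Y_j.

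For Theorem 1(iii), take new independent white noises W\*_j and set

$$Y_j'=Y_j+\varepsilon^{3/4}W_j^*,\qquad Y_j''=Y_j-\varepsilon^{5/4}W_j^*.$$

These are two independent samples from model (1), at levels ε′ ∼ ε^{3/4} and ε″ ∼ ε. Let ρ be a left invariant Riemannian distance on G. For a distribution y, put

$$q(y)=\sum_n\alpha_n\min(1,|y(\varphi_n)|),\qquad \alpha_n=2^{-n}\Big(1+E\sup_{\rho(e,g)\le n}|W(g\varphi_n)|\Big)^{-1}.$$

Let m be the largest integer m ≤ 1/ε such that Σ_{n≤m} Σ_a ‖X_aφ_n‖² ≤ ε^{−1/2}. It tends to infinity as ε → 0.

**Step 1.** Draw T_j from (5), computed from Y′_j at level ε′.

**Step 2.** Set h̃_j = T_jk_j, where k_j minimizes

$$k\longmapsto q\big(k^{-1}T_j^{-1}Y_j'-Y_1'\big)+\varepsilon^{1/4}\rho(e,k).$$

This function is continuous and proper, so k_j can be chosen as a measurable function of (T_j⁻¹Y′_j, Y′₁).

**Step 3.** Let D̂ be the m × p matrix with entries (X_aY′₁)(φ_n), and let D̂⁺ be its pseudo-inverse. Let r_j ∈ ℝ^m have entries (h̃_j⁻¹Y″_j − Y″₁)(φ_n). Take ĥ_j = h̃_j exp(D̂⁺r_j).

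### 4.2 A penalized estimator on the hyperbolic plane

For u as in Proposition 1, ℓ(g) depends only on x = go, and we write ℓ(x). Let Λ be a maximal 1-separated subset of the disc. With ℓ computed from Y_j, let x̂_j maximize

$$\ell(x)-\frac{\sqrt{\mathcal E(f)}}{\varepsilon}\,d(o,x),\qquad x\in\Lambda. \tag{6}$$

Choose ĥ_j with ĥ_jo = x̂_j.

The penalty favours the centre, but its bias stays bounded however distant the truth is. Seen from the true point, essentially one direction leads towards o, while exponentially many lead away from it.

## 5 Registration of images on other domains

Suppose now that G acts smoothly on a manifold 𝒳 and preserves a smooth measure, and that the images and the noise are defined on 𝒳. The definitions of Section 2 carry over with L² = L²(𝒳). So do parts (i) and (ii) of Theorem 1, whose proofs use only the map b_u.

If δ(f) < ∞, then b_f is a proper cocycle (see A.1), so G has the Haagerup property. The group SL₂(ℝ) ⋉ ℝ² does not have this property [9]. This gives the following result.

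**Corollary 2.** *For planar images deformed by the area-preserving affine group SL₂(ℝ) ⋉ ℝ², every estimator is lost, at every template and every noise level.*

The sharp thresholds extend to the real hyperbolic space ℍⁿ, n ≥ 2, with base point o.

**Theorem 4.** *Assume that G/H ≅ SO₀(n,1) with H compact and normal. Let u be a template on 𝒳, invariant under the stabilizer of o, such that ψ_u(g) − c·d(o,go) is bounded for some c > 0. Put*

$$\varepsilon^*=\sqrt{\frac{c}{2(n-1)}}.$$

*Then the conclusions of Theorem 3 hold at every f ∈ u + L², with estimators that depend on u in place of blind ones, and with the penalty c·d(o,x)/(2εε\*) in (6). For ε > ε\*/2, the integral of the likelihood over G is almost surely infinite.*

For example, let 𝒳 be the manifold of half-spaces of ℍⁿ, and let u be the indicator of those containing o. Then ψ_u(g) = d(o,go) for a suitable normalization of the measure [15]. The likelihood is the Radon–Nikodym cocycle of the Gaussian action of SO₀(n,1) considered in [13, Theorem D]. Its dissipativity threshold is placed there between √(2δ) and 2√(2δ). Theorem 4 shows that it equals 2√(2δ), with δ = n − 1.

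## 6 Some perspectives

Theorem 3 does not decide whether equivariant estimators exist at the single level ε = ε\*/2. The corresponding result for regular trees [3] suggests that they do.

The negative results concern guarantees over the whole group. They do not prevent registration when the shifts are known to lie in a compact set. They also say nothing about scenes, such as stationary textures, whose translates differ by infinite energy.

Finally, the classification of Theorem 2 is for 𝒳 = G. Theorem 4 shows that other domains allow other groups, and a classification of the pairs (G, 𝒳) remains open.

## Appendix: proofs

### A.1 Proof of Theorem 1

Fix f and set h₃ = … = h_J = e. The images other than Y₂ then act only as a randomization. For lower bounds it therefore suffices to consider a randomized estimator T of h ∈ G based on Y = hf + εW. Let P_h be the law of Y, and let L_h = dP_h/dP_e.

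The next lemma is the classical strong converse argument of channel coding. Let Φ be the standard normal distribution function and B_R = {ψ_f ≤ R}.

**Lemma 1.** *If A is compact, R > 0, z ∈ ℝ and γ = t²R/2 + zt√R > 0, then*

$$\inf_hP_h(h^{-1}T\in A)\le1-\Phi(z)+e^{\gamma}\,|A^{-1}|/|B_R|.$$

*Proof.* Under P_h, log L_h has law N(σ²/2, σ²) with σ² = t²ψ_f(h). The function σ ↦ γ/σ − σ/2 is decreasing, so P_h(log L_h > γ) ≤ 1 − Φ(z) for h ∈ B_R. Hence

$$P_h(h^{-1}T\in A)\le1-\Phi(z)+e^\gamma P_e(h\in TA^{-1}).$$

By left invariance, the last probability has integral |A⁻¹| over h ∈ G. Average over subsets of finite measure increasing to B_R. ∎

**Part (i).** Choose s with t²/2 < s < δ(f). Then |B_R| ≥ e^{sR} along a sequence R → ∞, since otherwise δ(f) ≤ s. In Lemma 1, let R → ∞ along this sequence, and then let z → ∞.

**Part (ii).** If Y = u + εW, then E e^{ℓ(g)/2} = exp(−t²ψ_u(g)/8), which is integrable over G. So (5) is almost surely well defined. The same holds for all h ∈ G and f ∈ u + L², because the laws of Y are equivalent.

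Let T be drawn from (5). By (2), ℓ(hg) − ℓ(h) depends on h only through the white noise h⁻¹W. Hence the joint law of (h⁻¹Y, h⁻¹T) does not depend on h.

**Part (iii).** The errors of Steps 2 and 3 are functions of the variables h_j⁻¹Y′_j, h_j⁻¹Y″_j and h_j⁻¹T_j. The estimator is thus equivariant once 8ε′²δ(u) < 1, and we may assume that all h_j = e.

We first note that δ(u) < ∞ makes ψ_u proper. Otherwise, by subadditivity of √ψ_u, some sublevel set would contain infinitely many disjoint left translates of a neighbourhood of e, and would have infinite measure.

*Step 1.* Put τ = 1/ε′, and let A be the compact set {ψ_u ≤ 64‖v‖² + 1}. For g ∉ A,

$$E\,e^{\ell(g)/2}=\exp\big(\tfrac12\tau^2\langle b_u(g),v\rangle-\tfrac18\tau^2\psi_u(g)\big)\le e^{-\tau^2\psi_u(g)/16}.$$

The integral of e^{ℓ/2} over G∖A is therefore O_P(e^{−τ²/32}).

Let V be a compact neighbourhood of e on which ‖b_u‖‖v‖/2 + ψ_u/4 ≤ 1/64. By Jensen's inequality, the integral over V is at least |V| exp(−τ²/64 − O_P(τ)). Hence P(T_j ∈ A) → 1.

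*Step 2.* The point h̃_j minimizes q(g⁻¹Y′_j − Y′₁) + ε^{1/4}ρ(T_j,g). Comparison with g = e gives

$$q(\tilde h_j^{-1}Y_j'-Y_1')+\varepsilon^{1/4}\rho(T_j,\tilde h_j)\le O_P(\varepsilon')+\varepsilon^{1/4}\rho(T_j,e). \tag{7}$$

So h̃_j lies in a fixed compact set A′ with probability tending to one. By the choice of the α_n, the supremum over g ∈ A′ of Σ α_n|W(gφ_n)| has finite mean. Since q is subadditive, (7) yields

$$q(\tilde h_j^{-1}f-f)\le O_P(\varepsilon')+\varepsilon^{1/4}\rho(e,\tilde h_j).$$

The function q(g⁻¹f − f) is continuous and vanishes only at e. Since Γ(f) is positive definite, finitely many of the smooth maps g ↦ f(gφ_n) form an immersion at e. Thus q(g⁻¹f − f) ≥ c₀ρ(e,g) on A′ for some c₀ > 0. It follows that, with probability tending to one, h̃_j⁻¹ = exp(θ_j) with θ_j = O_P(ε^{3/4}).

*Step 3.* Let D be the m × p matrix with entries ⟨X_af, φ_n⟩. Then DᵀD → Γ(f). By the choice of m, the Hilbert–Schmidt norm of D̂ − D is O_P(ε^{1/2}).

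The second derivative of s ↦ (exp(sθ)f)(φ_n) is bounded by ‖θf‖‖θφ_n‖. Taylor's formula therefore gives

$$r_j=\hat D\theta_j+\varepsilon''(\xi_j-\xi_1)+O_P(\varepsilon^{5/4}),$$

where, conditionally on the first sample and the T_j, the ξ_j are independent standard Gaussian vectors. Consequently,

$$\log\hat h_j=\log\big(\exp(-\theta_j)\exp(\hat D^+r_j)\big)=\varepsilon''\hat D^+(\xi_j-\xi_1)+O_P(\varepsilon^{5/4}).$$

The leading terms are conditionally Gaussian with covariance ε″²(Id + **11**ᵀ) ⊗ (D̂ᵀD̂)⁻¹. This proves (3). ∎

### A.2 Proof of Proposition 1

**Lemma 2.** *Suppose that H is a compact normal subgroup and that G/H is the connected isometry group of a real or complex hyperbolic space M. Then every template is u + v, with v ∈ L² and u(g) = U(g⁻¹o), where U is harmonic on M and has finite Dirichlet integral.*

*Proof.* The group G is unimodular, so g ↦ g⁻¹o maps dg to a multiple of the Riemannian volume. Let χ be a smooth compactly supported probability density on G that depends only on d(o,go). Put F = ∫χ(g) gf dg. Then F is smooth, and both F − f = ∫χ b_f and XF = ∫(Xχ) b_f belong to L².

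The function F is invariant under the stabilizer of o, so F(g) = F̃(g⁻¹o) for a function F̃ on M. Choose Z_a ∈ 𝔤 such that the curves exp(sZ_a)o are geodesics whose velocities form an orthonormal basis at o. Then

$$\sum_a(Z_aF)^2(g)=|\nabla\tilde F|^2(g^{-1}o),\qquad\sum_aZ_a^2F(g)=(\Delta\tilde F)(g^{-1}o). \tag{8}$$

Thus F̃ has finite Dirichlet integral. The bottom of the spectrum of M is positive, so the Dirichlet norm is equivalent to the Sobolev norm on H¹₀(M). Hence some w ∈ H¹₀(M) minimizes the Dirichlet integral of F̃ − w, and U = F̃ − w is harmonic. ∎

Now let G be of type PSL₂, and take u from Lemma 2. The mean value property gives u = ∫χ(k) ku dk. Hence b_u(g) = ∫χ(g⁻¹k) b_u(k) dk is a smooth map into L².

The function ψ_u depends only on r = d(o,go). Regard it as a function on the disc. Applying (8) to u, we get

$$\Delta\psi_u(go)=2\sum_a\|Z_au\|^2+2\Big\langle g\sum_aZ_a^2u,\ b_u(g)\Big\rangle=2\,\mathcal E(f).$$

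The smooth radial solution vanishing at o is 4𝓔(f) log cosh(r/2). Discs of radius r have area 2π(cosh r − 1), and (4) follows.

To recover u, let ω_k be a smooth radial probability density on the annulus k ≤ d(o,·) ≤ k + 1, with squared L² norm O(e^{−k}). Test Y₁ = u + v + εW₁ against the function ω_k e^{−inϑ}, lifted to G by g ↦ g⁻¹o. As k → ∞, the contribution of u tends to c_n and that of v tends to zero. The noise terms have summable variances, so they tend to zero almost surely. This recovers every c_n. The same computation without noise proves uniqueness. ∎

### A.3 Proof of Theorem 2

**Part (b).** By (4), δ(f) < ∞ exactly when U is not constant. For a regular example, take U(z) = Re z and modify u smoothly on a compact set so that it has a unique maximum. The blind family is that of Section 4.1, with u recovered from Y₁. It coincides almost surely with the family of Theorem 1(iii).

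**Part (c).** We use two published results.

- By [9, Theorem 4.0.1], a connected Lie group with a proper affine isometric action on a Hilbert space is locally isomorphic to a direct product of an amenable group and of groups SO(n,1) and SU(n,1).
- By [8], a symmetric space M of non-compact type has no non-zero square integrable harmonic form of degree other than (dim M)/2.

Suppose that G is not amenable and that δ(f) < ∞ for some template. We show that G is of type PSL₂.

The cocycle b_f is proper. By the first result, 𝔤 has a direct summand 𝔰 equal to so(n,1) or su(n,1), with n ≥ 2. Let H be the kernel of the adjoint action of G on 𝔰. Then G/H is the adjoint group of 𝔰. The analytic subgroup G_𝔰 covers G/H and commutes with H.

For ξ ∈ L²(G), put ξ̄(gH) = (∫_H ξ(gk)² dk)^{1/2}. By Weil's formula, ‖ξ̄‖ = ‖ξ‖ and ‖gξ̄ − ξ̄‖ ≤ ‖gξ − ξ‖. Since G/H is not amenable, L²(G/H) has no almost invariant vectors. So there are a compact set A ⊂ G_𝔰 and a constant C such that

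$$\|\xi\|\le C\sup_{g\in A}\|g\xi-\xi\|\qquad\text{for all }\xi\in L^2(G).$$

For k ∈ H and g ∈ A, commutation gives gb_f(k) − b_f(k) = kb_f(g) − b_f(g). Hence ‖b_f(k)‖ ≤ 2C sup_A ‖b_f‖. As b_f is proper, H is compact.

Lemma 2 now applies, and dU is a square integrable harmonic 1-form on M. It is not zero, since otherwise b_f would be bounded. The second result gives dim M = 2, so G/H ≅ PSL₂(ℝ). The last assertion of (c) follows from Theorem 1(i).

**Part (a).** Let S be a compact symmetric neighbourhood of e, and let |g|_S be the word length. Tessera [16, Theorem 9] proved the following for connected amenable Lie groups: for large r there is a unit vector ξ_r ∈ L², supported in S^r, such that ‖gξ_r − ξ_r‖ ≤ C/r for all g ∈ S.

Average gξ_r against a fixed smooth probability density supported in S, and renormalize. We may then assume that ξ_r is smooth, is supported in S^{r+1}, and satisfies ‖X_aξ_r‖ ≤ C/r.

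As in [16], we add up distant right translates of these functions. In addition, we spread each scale over so many copies that their sum, with random signs, is invisible in the noise.

*Construction.* For each large n, take N_n copies of ξ_{2ⁿ}, each with amplitude (2^{3n/2}/N_n)^{1/2}. List all the copies as η₁, η₂, …, with amplitudes a₁, a₂, …. For N_n large enough,

$$a_m\le1,\qquad a_m\|\eta_m\|_\infty\le1,\qquad\sum_ma_m^4<\infty.$$

Also Σ_m a_m²‖X_aη_m‖² ≤ CΣ_n 2^{−n/2} < ∞. If |g|_S > 2^{n+1} + 2, then gξ_{2ⁿ} is orthogonal to ξ_{2ⁿ}. Hence, for some c₀ > 0 and all large |g|_S,

$$\Psi(g):=\sum_ma_m^2\|g\eta_m-\eta_m\|^2\ge c_0|g|_S^{3/2}.$$

Let Δ_G be the modular function. The isometries η ↦ Δ_G(x)^{1/2}η(·x) commute with left translations. When Δ_G(x) ≤ 1, they preserve all the bounds above.

Apply one such isometry to each η_m in turn, so that the supports A_m satisfy two conditions:

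- A_m ∩ S^m = ∅;
- the sets E_m = ⋃_{l<m} (A_mA_l⁻¹ ∪ A_lA_m⁻¹) are pairwise disjoint and do not contain e.

This is possible because each stage excludes only a compact set of x, while {Δ_G ≤ 1} is not relatively compact.

Let w be smooth and supported in S, with a unique maximum w(e) = 2. For signs σ_m = ±1, put

$$f_\sigma=w+\sum_m\sigma_ma_m\eta_m.$$

The supports are disjoint and locally finite, so f_σ is smooth and X_af_σ ∈ L². It has a unique maximum, so it is regular.

A given g belongs to at most one set E_{m₀}. The functions gη_m − η_m with m ≠ m₀ then have disjoint supports. Therefore, for large |g|_S,

$$\|gf_\sigma-f_\sigma\|\ge(\Psi(g)-4)^{1/2}-2-2\|w\|.$$

Since |S^r| grows at most exponentially, δ(f_σ) = 0.

*Failure of blind estimators.* Fix ε and a blind estimator. Take independent uniform signs, and let P̄_h be the average of P_{f_σ,h} over σ. Let P₀ be the law of J pure noises.

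If the sum defining f_σ is truncated, the likelihood ratio of the mixture with respect to P₀ has second moment at most

$$e^{Jt^2\|w\|^2}\prod_m\cosh(Jt^2a_m^2)=:C_1^2<\infty,$$

whatever h is. By local finiteness and the Cauchy–Schwarz inequality, P̄_h(E) ≤ C₁P₀(E)^{1/2} for every event E that depends only on the randomization and on the images in a compact region. The monotone class theorem extends this bound to all events.

Let A be compact. Choose g_n such that the sets g_nA are disjoint, and put h⁽ⁿ⁾ = (g_n, e, …, e). The events {ĥ₂ ∈ g_nA} are disjoint, so their P₀-probabilities tend to zero. So do their probabilities under the mixtures with shifts h⁽ⁿ⁾. By Fatou's lemma,

$$\liminf_n P_{f_\sigma,h^{(n)}}(g_n^{-1}\hat h_2\in A)=0\qquad\text{for almost every }\sigma.$$

It remains to intersect these sets of signs over A = S, S², … and over the given sequence of noise levels. ∎

### A.4 Proofs of Theorems 3 and 4

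By Proposition 1, Theorem 3 follows from Theorem 4 with n = 2 and c = 2𝓔(f). We prove Theorem 4. Put ν = n − 1 and s = 1/ε\*, so that

$$sc=\sqrt{2\nu c}=2\nu/s,\qquad\delta(f)=\nu/c=s^2/2.$$

Write u_x = gu for x = go. Then ‖u_x − u_y‖² = c·d(x,y) + O(1). Let Λ be a maximal 1-separated subset of ℍⁿ. Every ball of radius r ≥ 1 contains between C⁻¹e^{νr} and Ce^{νr} points of Λ. No constant below depends on h.

**Localization for t > s.** Let x₀ = ho be the true point, and let

$$\mathcal M(x)=\ell(x)-\tfrac12tsc\,d(o,x)$$

be the penalized criterion. For integers 0 ≤ k ≤ d(o,x₀), let y_k be the point of the segment [x₀,o] at distance k from x₀.

Given x, let y be its nearest point on this segment. For z = o and z = x₀, the hyperbolic law of cosines gives cosh d(x,z) ≥ cosh d(x,y) cosh d(y,z). Hence d(x,z) ≥ d(x,y) + d(y,z) − log 4. Choose y_k within distance 1 of y, and put m = ⌊d(y_k,x)⌋ + 1. Then

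$$d(x_0,x)=k+m+O(1),\qquad d(o,x)-d(o,x_0)=m-k+O(1).$$

Substituting in (2), we obtain

$$\mathcal M(x)-\mathcal M(x_0)=t\big(\langle u_x-u_{x_0},W\rangle-scm\big)-\tfrac12tc(t-s)(k+m)+O(\sqrt{k+m}). \tag{9}$$

Let Z_{k,m} be the maximum of ⟨u_x − u_{x₀}, W⟩ over the points x ∈ Λ with d(y_k,x) ≤ m. Replacing u_{x₀} by u_{y_k} does not change the expectation of this maximum. Therefore

$$EZ_{k,m}\le\sqrt{2(cm+C)(\nu m+C)}\le scm+C'.$$

Each variable in the maximum has variance at most c(k + m) + C. With η = c(t − s)/4, Gaussian concentration gives

$$P\big(Z_{k,m}>scm+\eta(k+m)\big)\le Ce^{-\kappa(k+m)}.$$

Sum these bounds over k + m ≥ r − O(1), decreasing κ if necessary, and use (9). For large r, with probability at least 1 − Ce^{−κr},

$$\mathcal M(x)-\mathcal M(x_0)\le-\tfrac12t\eta\,d(x_0,x)\qquad\text{for all }x\in\Lambda\text{ with }d(x_0,x)\ge r.$$

Some x₁ ∈ Λ lies within distance 1 of x₀. The variable 𝓜(x₁) − 𝓜(x₀) is Gaussian with bounded mean and variance, so it exceeds −tηr/2 with probability at least 1 − Ce^{−κr}. On both events, the maximum of 𝓜 over Λ is attained, and only at points within distance r of x₀. This proves the tail bound.

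**No localization for t ≤ s.** Since √ψ_f ≤ √(c·d(o,go)) + O(1), we have |B_R| ≥ exp(s²R/2 − C√R) for large R. Apply Lemma 1 with a fixed z < −C/t, and let R → ∞. For every compact A, we obtain inf_h P_h(h⁻¹T ∈ A) ≤ 1 − Φ(z) < 1. So the errors are not tight.

**Equivariance for t > 2s.** This is Theorem 1(ii).

**No equivariance for t < 2s.** The idea is that the success of the penalized estimator forces the noise to have large maxima. Let Λ_R be the set of points of Λ within distance R of o, and put

$$w_R=E\max_{x\in\Lambda_R}\langle u_x-u,W\rangle.$$

We claim that

$$w_R\ge(sc-o(1))R\qquad\text{as }R\to\infty. \tag{10}$$

Fix t₁ > s, and let x be uniform on Λ_R. Let 𝓘 be the mutual information between x and u_x + W/t₁. By the first part of the proof, x can be estimated within distance √R with probability tending to one. A ball of that radius contains e^{o(R)} points of Λ, so Fano's inequality gives 𝓘 ≥ (ν − o(1))R.

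We now couple the signal with an innovation process, in the spirit of [11]. Put μ = u_x − u. In the finite dimensional span of the possible values of μ, let Z_τ = τμ + B_τ, where B is an independent Brownian motion. Let μ̂_τ be the conditional mean of μ given Z up to time τ. The innovation process

$$\bar B_\tau=Z_\tau-\int_0^\tau\hat\mu_{\tau'}\,d\tau'$$

is a standard Brownian motion. Duncan's theorem [10] states that the mutual information equals half the integrated filtering error. Hence

$$t_1w_R\ \ge\ E\langle\mu,\bar B_{t_1^2}\rangle=\int_0^{t_1^2}E\|\mu-\hat\mu_\tau\|^2\,d\tau=2\,\mathcal I.$$

Thus liminf w_R/R ≥ 2ν/t₁. Letting t₁ decrease to s proves (10).

For x ∈ Λ_R, let V_x = {g : d(go,x) ≤ 1}, and let β_x be the average of b_f over V_x. Then ‖β_x − (u_x − u)‖ is bounded. Since Λ_R has at most Ce^{νR} points, the mean of max_x ⟨β_x, W⟩ is at least w_R − O(√R). Its variance is O(R). Under P_e we therefore have

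$$\max_{x\in\Lambda_R}\frac1{|V_x|}\int_{V_x}\log L_g\,dg\ \ge\ tscR-\tfrac12t^2cR-o_P(R).$$

The right side tends to infinity because t < 2s. So L is almost surely unbounded. All the V_x have the same measure, and Jensen's inequality gives ∫_G L_g dg = ∞ almost surely. Both statements hold under every P_h, since these laws are equivalent.

Finally, suppose that T is equivariant. Choose a compact set A with P_e(T ∈ A) > 0. Since G is unimodular,

$$E_e\Big[\mathbf 1_{T\in A}\int_GL_g\,dg\Big]=\int_GP_g(T\in A)\,dg=\int_GP_e(gT\in A)\,dg=|A|<\infty.$$

This contradicts the divergence of the integral. ∎

## References

1. A. Abrams, S. Ganzell, H. Landau, Z. Landau, J. Pommersheim, E. Zaslow. Optimal estimators for threshold-based quality measures. arXiv:2507.08811.
2. C. Aguerrebere, M. Delbracio, A. Bartesaghi, G. Sapiro. Fundamental limits in multi-image alignment. *IEEE Trans. Signal Process.* 64 (2016).
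3. Y. Arano, Y. Isono, A. Marrakchi. Ergodic theory of affine isometric actions on Hilbert spaces. *Geom. Funct. Anal.* 31 (2021). arXiv:1911.04272.
4. E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36 (2008).
5. J. Bigot, J.-M. Loubes, M. Vimond. Semiparametric estimation of rigid transformations on compact Lie groups. *Mathematical Foundations of Computational Anatomy* (2008). HAL inria-00632877.
6. J. Bigot, J.-M. Loubes, M. Vimond. Semiparametric estimation of shifts on compact Lie groups for image registration. *Probab. Theory Related Fields* 152 (2012).
7. J. Bondar, P. Milnes. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57 (1981).
8. A. Borel. The L²-cohomology of negatively curved Riemannian symmetric spaces. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 10 (1985).
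9. P.-A. Cherix, M. Cowling, P. Jolissaint, P. Julg, A. Valette. *Groups with the Haagerup Property.* Birkhäuser (2001).
10. T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.* 19 (1970).
11. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28 (2018).
12. F. Gamboa, J.-M. Loubes, E. Maza. Semi-parametric estimation of shifts. *Electron. J. Stat.* 1 (2007).
13. A. Marrakchi, S. Vaes. Nonsingular Gaussian actions: beyond the mixing case. *Adv. Math.* 397 (2022). arXiv:2006.07238.
14. F. Martin. Reduced 1-cohomology of connected locally compact groups and applications. *J. Lie Theory* 16 (2006).
15. G. Robertson. Crofton formulae and geodesic distance in hyperbolic spaces. *J. Lie Theory* 8 (1998).
16. R. Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. *Comment. Math. Helv.* 86 (2011). Theorem numbering as in arXiv:math/0603138.
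17. S. Vaes, J. Wahl. Bernoulli actions of type III₁ and L²-cohomology. *Geom. Funct. Anal.* 28 (2018).
18. M. Vimond. Efficient estimation for a subclass of shape invariant models. *Ann. Statist.* 38 (2010).
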